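# Log-Precision Average-Hard Attention Decoders are Strictly Weaker than Softmax Decoders over Growing Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Theoretical work on transformers often replaces softmax attention by average-hard attention. At logarithmic precision both models lie in uniform $\mathsf{TC}^0$, and Strobl (2023) asked whether the average-hard model is strictly weaker, and by how much. We answer both questions for causally masked transformers (decoders) whose vocabulary may grow with the input length $n$.

A two-layer, log-precision softmax decoder with one head per layer recognizes a language, over a vocabulary of size at most $n$, for which every log-precision average-hard decoder needs total head dimension $\Omega(\sqrt{\log n})$. The bound is unconditional and allows any depth, any scoring functions and any position-wise functions. It is tight: total head dimension $O(\sqrt{\log n})$ suffices to simulate every constant-size, log-precision, fixed-point softmax decoder. If the softmax decoder must use dot-product scores and no feed-forward networks, we still obtain $\Omega((\log n)^{1/2-\varepsilon})$ for every $\varepsilon>0$. Our separation does not cover unmasked transformers or fixed vocabularies.

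## 1 Introduction

Transformers are trained with softmax attention, which assigns each position a numerical weight. They are often analyzed with average-hard attention, which takes the plain mean of the positions with the highest score. Whether anything is lost in this replacement is a basic question about the theory.

Circuit upper bounds do not distinguish the two mechanisms. Merrill et al. (2022) placed average-hard attention transformers over floats in $\mathsf{TC}^0$, and Merrill and Sabharwal (2023) placed log-precision softmax transformers in uniform $\mathsf{TC}^0$. Strobl (2023) obtained the uniform bound for average-hard attention, and Chiang (2025) strengthened the uniformity. Strobl closes by asking whether average-hard attention is strictly less powerful than softmax attention, and to what extent. Yang and Chiang (2024) raise the same comparison.

Later work has found simulations and equivalences. Softmax at low temperature approximates average-hard attention (Yang et al., 2024), and reproduces it exactly in log-precision fixed-point arithmetic (Svete et al., 2026). The mechanisms are equivalent at constant precision and width (Li and Cotterell, 2025), and at logarithmic precision when polynomially many padding tokens are available (Svete et al., 2026).

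We show that the equivalence fails for log-precision decoders over growing vocabularies. We measure the *size* of a transformer by the sum of the value dimensions of all its heads.

- A softmax decoder of size 2 recognizes a language for which average-hard decoders need size $\Omega(\sqrt{\log n})$ (Theorem 2). Constant-size average-hard decoders fail even with $o(\sqrt{\log n})$ padding or chain-of-thought tokens.
- A softmax decoder with dot-product scores, fixed matrices, polynomially bounded embeddings and no feed-forward networks already forces size $\Omega((\log n)^{1/2-\varepsilon})$ (Theorem 3).
- Size $O(\sqrt{\log n})$ suffices to simulate any constant-size fixed-point softmax decoder exactly (Theorem 4).

As in Strobl (2023), a head computes its average exactly and then rounds it. Our lower bounds allow arbitrary scoring functions, so they are a limitation of hard attention itself. Our setting differs from that paper in two ways that the proofs need: attention is causally masked, and the vocabulary grows with $n$. Growing vocabularies are also used by Sanford et al. (2023) and Chen et al. (2025). For the strict separation, a vocabulary of size $2^{\omega(\sqrt{\log n})}$ is enough.

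The result does not follow from the closest earlier lower bound, that of Chen et al. (2025) for multi-layer decoders. We use their observation that earlier positions cannot remember what later positions ask of them. However, their communication model does not distinguish the two kinds of attention, and their hard task changes with the depth of the decoder. We need one task that is easy for two softmax layers and hard for every constant number of average-hard layers.

The idea is that a hard head can treat a block of $m$ positions in only $2^m$ ways. If $m$ is much smaller than the number of bits in a token, many different query tokens treat the block in the same way, and all of them receive the same short summary of it. Softmax weights can give every query a different summary. Passing to many queries with a common access pattern resembles cell sampling (Panigrahy et al., 2010; Larsen, 2012), and polynomial evaluation is a classical hard problem in that area (Miltersen, 1995). The pattern could itself reveal a one-bit answer. We exclude this with a compression argument in the style of Gennaro and Trevisan (2000).

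| Setting | Average-hard versus softmax | Reference |
|---|---|---|
| Log precision | both in uniform $\mathsf{TC}^0$ | Merrill and Sabharwal (2023); Strobl (2023) |
| Constant precision and width | equivalent | Li and Cotterell (2025) |
| Log precision, polynomial padding | equivalent | Svete et al. (2026) |
| **Log-precision decoders, growing vocabulary** | **strictly weaker** | Corollary 1 |
| **The same in fixed point, vocabulary at most $n$** | **worst-case size $\Theta(\sqrt{\log n})$** | Theorems 2 and 4 |

*Table 1: Earlier comparisons (first three rows) and those proved here (last two rows).*

## 2 Preliminaries

### 2.1 Basic Mathematical Notation and Definitions

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base 2. Asymptotic statements hold for all sufficiently large $n$. A *language* over vocabularies $(\Sigma_n)$ is a sequence of sets $L_n\subseteq\Sigma_n^n$.

**Precision.** A *rounding of precision $p$* is a map $r\mapsto[r]_p$ on $\mathbb R$ that is constant on each part of some partition of $\mathbb R$ into at most $2^p$ intervals. Single points count as intervals. A rounding of precision $p$ also has every larger precision.

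**Number formats.** Our constructions use either of two formats. The *fixed-point* format truncates toward zero to the set $\{a2^{-p/2}: a\in\mathbb Z,\ |a|<2^{p-1}\}$. The *floating-point* format is that of Strobl (2023), with $p/2$ bits each for mantissa and exponent. Both are roundings of precision $p+O(1)$.

For large $p$, both formats round every $r$ with $|r|\le2^{p/8}$ with error at most $2^{-p/8}$. They are exact on integers in this range, keep nonnegative numbers nonnegative, and send all sufficiently small numbers to 0.

### 2.2 Transformers

A *decoder* for inputs $w_1\cdots w_n$ consists of layers, each containing one or more heads. The *state* $z_i^\ell$ of position $i$ after layer $\ell$ lists $i$, the token $w_i$, and the outputs at position $i$ of all heads in the first $\ell$ layers.

A head in layer $\ell$ has a scoring function $\sigma$ and a value function $v$. At position $i$ it uses the scores and values
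$$s_j=\sigma(z_i^{\ell-1},z_j^{\ell-1})\in\mathbb R,\qquad v_j=v(z_j^{\ell-1})\in\mathbb R^d\qquad(j\le i).$$
The answer of the decoder is a function of the final state of the last position. The *size* $K\ge1$ is the sum of the dimensions $d$ over all heads.

All these functions are arbitrary and may depend on $n$. The hidden vector of an ordinary transformer is a function of the state. The definition therefore covers all embeddings, positional encodings, residual connections, normalizations and feed-forward networks. A transformer with $L$ layers of $H$ heads of dimension $d$ has size $LHd$.

In lower bounds we also allow $t$ *extra tokens*. These are appended one at a time, and each is a function of the final state of the preceding position. This covers padding and deterministic chain of thought. Unless stated otherwise, $t=0$.

### 2.3 Attention

**Definition 1 (Average-hard head).** Let $M$ be the set of $j\le i$ at which $s_j$ is largest. The output at position $i$ is
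$$\Big[\frac1{|M|}\sum_{j\in M}v_j\Big]_p,$$
with rounding applied to each coordinate.

**Definition 2 (Softmax head).** Let $\omega_j=[\exp(s_j-\max_{j'\le i}s_{j'})]_p$. The output at position $i$ is
$$\Big[\sum_{j\le i}\omega_jv_j\Big/\sum_{j\le i}\omega_j\Big]_p .$$

A decoder is *fixed-point* or *floating-point* if it uses that rounding and its values lie in that format. Our softmax decoders are always of one of these two kinds.

Before rounding, softmax weights lie in $[0,1]$ and sum to at least 1. Suppose the values are bounded by $V\ge1$. Then perturbing the scores, weights and values by at most $\eta\le1/(10n)$ changes the weighted average by $O(nV\eta)$. Thus, for constantly many layers of polynomially bounded linear maps and dot products, precision $O(\log n)$ makes all rounding errors smaller than any prescribed inverse polynomial.

### 2.4 Codes and Lookup Problems

**Definition 3 (Code).** A *code* is a partial function $F\colon\mathcal X\times\mathcal Q\to\mathcal A$, where $\mathcal X\subseteq\Sigma_n^m$ and $\mathcal Q\subseteq\Sigma_n$. For each $x$, we require $F(x,q)$ to be defined for at least half of the queries $q$. The code has *collision rate* $\delta\ge1/|\mathcal Q|$ if, for all $x\ne x'$, there are at most $\delta|\mathcal Q|$ queries at which $F(x,q)$ and $F(x',q)$ are defined and equal.

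**Definition 4 (Lookup problem).** An input to $\mathrm{Lookup}(F)$ is a string
$$0\cdots0\;T\;x\;q$$
of length $n$. Here $T$ is a table of bits indexed by $\mathcal Q\times\mathcal A$, and $x\in\mathcal X$, $q\in\mathcal Q$. Whenever $F(x,q)$ is defined, the required answer is $T[q,F(x,q)]$.

## 3 Main result

We first prove a lower bound for lookup problems of codes with small collision rate. We then give two such codes that softmax can evaluate, and finish with the matching simulation.

An exact sum of floats can have far more than $p$ bits. The following lemma lets us avoid recording such sums.

**Lemma 1.** *Let $I$ be a nonempty finite set, and let $\alpha_i,\beta_i\in\mathbb R$ for $i\in I$. As $u$ ranges over $\mathbb R$, the vector $([\alpha_iu+\beta_i]_p)_{i\in I}$ takes at most $|I|2^p$ values.*

*Proof.* Each coordinate is constant on the parts of a partition of $\mathbb R$ into at most $2^p$ intervals. The common refinement of these partitions has at most $|I|(2^p-1)+1$ parts. ∎

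Fix a code $F$ with collision rate $\delta$. Fix also an average-hard decoder of size $K$ and precision $p$ that uses $t$ extra tokens. We assume
$$p\ge3,\qquad 2^p\ge\max(n,|\Sigma_n|),\qquad\delta\le p^{-8},\tag{1}$$
and we put
$$S=(t+1)K,\qquad\lambda=\log(1/\delta),\qquad B=\min\Big\{\frac{\lambda}{8(m+1)},\ \frac{\log|\mathcal X|-\lambda}{2p}\Big\}.$$
Note that $1/\delta\le|\mathcal Q|\le2^p$, so $\lambda\le p$.

On an input $\tau xq$, we call $\tau$ the *prefix* and the $m$ positions of $x$ the *data positions*. The position of $q$ and the extra positions form the *tail*. By causality, prefix states depend only on $\tau$, and data states depend only on $\tau$ and $x$.

A *step* is the evaluation of one head at one tail position. We order the steps by position and then by layer. The list of all $S$ numbers output by the steps is $\mathrm{view}(\tau xq)$. The tail states used in a step are determined by $q$ and the outputs of earlier steps. In particular, $q$ and the view determine the answer.

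The next lemma finds many different data strings that look the same from the tail.

**Lemma 2.** *Assume (1) and $S\le B$. For every prefix $\tau$ there are a set $\mathcal X_0\subseteq\mathcal X$ of size $k=\lceil\delta^{-1/2}\rceil$ and a map $\Phi$ from queries to views with the following property. If*
$$G_q=\{x\in\mathcal X_0: F(x,q)\text{ is defined and }\mathrm{view}(\tau xq)=\Phi(q)\},$$
*then the set $E=\{(q,F(x,q)): q\in\mathcal Q,\ x\in G_q\}$ has more than $p^2|\mathcal Q|$ elements.*

*Proof.* A *pattern* assigns to every step a nonempty subset of $\{0,1,\dots,m\}$. In the *true pattern* of an input, this subset contains $j\ge1$ if the $j$-th data position has maximal score. It contains 0 if some non-data position has maximal score. There are at most $S$ steps, so there are at most $2^{S(m+1)}\le\delta^{-1/8}$ patterns.

Given any pattern $\pi$, define the *forced run* on $\tau xq$ as follows. Prefix and data states are unchanged. Each step averages over the data positions listed by $\pi$. If $\pi$ lists 0, the average also includes all positions that have the highest score among the visible non-data positions. Such positions exist, because a tail position sees itself.

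Let $\Phi_{x,\pi}(q)$ be the view of the forced run. If $\pi$ is the true pattern of $\tau xq$, induction on the steps gives $\Phi_{x,\pi}(q)=\mathrm{view}(\tau xq)$.

We now fix $\pi$ and count the functions $\Phi_{x,\pi}$ as $x$ varies. Reveal their $S$ coordinates in order, each as a function on $\mathcal Q$. Once the earlier coordinates are fixed, the next one has the form
$$q\mapsto\Big[\frac{u+a(q)}{c(q)}\Big]_p .$$
Here $c(q)$ is the number of positions averaged, and $a(q)$ is the contribution of the non-data positions to the sum. Both are determined by $\tau$, $\pi$, $q$ and the earlier coordinates. The number $u$ is the contribution of the data positions listed by $\pi$. It depends on $x$, but not on $q$.

By Lemma 1, there are at most $|\mathcal Q|2^p\le2^{2p}$ choices for this coordinate. Hence, over all $x$ and $\pi$, there are at most $\delta^{-1/8}2^{2Sp}$ functions $\Phi_{x,\pi}$.

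For each $x$, let $\pi_x$ be a most frequent true pattern among the queries at which $F(x,q)$ is defined. It occurs for at least $\frac12\delta^{1/8}|\mathcal Q|$ such queries. Since $S\le B$, we have $|\mathcal X|\ge2^{2Sp}/\delta$. So at least $\delta^{-7/8}\ge k$ strings $x$ have the same function $\Phi_{x,\pi_x}$. Call this function $\Phi$, and let $\mathcal X_0$ consist of $k$ of these strings. Then
$$\sum_q|G_q|\ge\tfrac12k\delta^{1/8}|\mathcal Q|\ge\tfrac12\delta^{-3/8}|\mathcal Q|\ge\tfrac12p^3|\mathcal Q|.$$

The number of distinct values of $F(\cdot,q)$ on $G_q$ is at least $|G_q|$ minus the number of pairs in $G_q$ with equal values. Summed over $q$, the number of such pairs is at most $\binom k2\delta|\mathcal Q|\le|\mathcal Q|$. Therefore $|E|\ge(p^3/2-1)|\mathcal Q|>p^2|\mathcal Q|$. ∎

If the decoder solves the lookup problem, the map $\Phi$ determines the table on $E$. We show that $E$ also has a short description, which would make every table compressible.

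**Theorem 1.** *If an average-hard decoder solves $\mathrm{Lookup}(F)$ and (1) holds, then $(t+1)K>B$.*

*Proof.* Suppose $S\le B$. For each table $T$, apply Lemma 2 to the prefix $0\cdots0T$, and record the following.

- (a) The final states of the data positions, for every $x\in\mathcal X_0$. These include the tokens of $x$ and the states at all earlier layers. Since $k\le|\mathcal Q|$, this takes at most $km(K+1)p\le2mSp|\mathcal Q|$ bits.
- (b) The view $\Phi(q)$ for every $q$. This takes $Sp|\mathcal Q|$ bits.
- (c) The set $G_q$ for every $q$.

We claim that, given (a) and (b), each $G_q$ lies in a family of at most $2^{6Sp}$ sets that does not otherwise depend on $T$.

Fix $q$. Then $\Phi(q)$ prescribes all tail states. Say that $x\in\mathcal X_0$ *passes* a step if the head returns the output prescribed by $\Phi(q)$ when it is evaluated on the true prefix states, the data states of $x$, and the prescribed tail states. By induction on the steps, $x$ has view $\Phi(q)$ exactly when it passes every step.

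Consider a step of dimension $d$. Let $\mu$ be the highest score of a visible non-data position. Let $c$ be the number of non-data positions attaining it, and let $a\in\mathbb R^d$ be the sum of their values. None of these depends on $x$. The scores and values of the data positions are known from (a) and (b). So the set of strings that pass depends on $T$ only through $(\mu,c,a)$. We count the possibilities.

- The number $\mu$ matters only through its comparisons with the $km$ known data scores. This gives at most $2km+1$ cases.
- The number $c$ has at most $n+t\le2^{p+1}$ values, since $t<S\le p$.
- Once these are fixed, each output coordinate for each $x$ is the rounding of a known affine function of the corresponding coordinate of $a$. The function is constant if some data score of $x$ exceeds $\mu$. Lemma 1 with $I=\mathcal X_0$ gives at most $k2^p$ cases per coordinate.

Since $k,m\le2^p$, the number of possible passing sets is at most
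$$(2km+1)\,2^{p+1}(k2^p)^d\le2^{6pd}.$$
The set $G_q$ consists of the strings that pass all steps and for which $F(x,q)$ is defined. The dimensions of the steps sum to $S$, which proves the claim.

The whole record therefore fits in
$$(2m+7)Sp|\mathcal Q|\le7(m+1)Sp|\mathcal Q|\le\tfrac78p^2|\mathcal Q|$$
bits. It determines $E$. It also determines $T$ on $E$: for $x\in G_q$, the bit $T[q,F(x,q)]$ is the decoder's answer, which is a function of $q$ and $\Phi(q)$.

Thus fewer than $2^{|\mathcal Q||\mathcal A|-p^2|\mathcal Q|}$ tables have any given record. Multiplying by the number of records gives fewer than $2^{|\mathcal Q||\mathcal A|}$ tables in all, a contradiction. ∎

Our first application uses Reed–Solomon codes.

**Theorem 2.** *Let $\nu=\nu(n)$ be an integer with $\sqrt{\log n}\le\nu\le\frac13\log n$. There is a language with $|\Sigma_n|\le2^\nu$ such that:*

1. *A two-layer softmax decoder of size 2 and precision $O(\log n)$ recognizes it, in either number format.*
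2. *Every average-hard decoder of precision $O(\log n)$ and size $K$ that recognizes it with $t$ extra tokens satisfies $(t+1)K=\Omega(\nu/\sqrt{\log n})$.*

*For $\nu=\lfloor\frac13\log n\rfloor$, the lower bound is $\Omega(\sqrt{\log n})$.*

*Proof.* Let $P$ be the largest prime at most $2^\nu$, so that $\log P\ge\nu-1$ by Bertrand's postulate. Let $m=\lceil\sqrt{\log n}\rceil$. Put $\Sigma_n=\mathcal Q=\mathcal A=\{0,\dots,P-1\}$ and $\mathcal X=\Sigma_n^m$, and define
$$F(x,q)=\sum_{j=1}^mx_jq^{j-1}\bmod P.$$
The table fits in the input because $P^2+m+1\le n$. The language consists of the strings whose token at table position $(q,F(x,q))$ is 1.

Distinct polynomials of degree less than $m$ agree at fewer than $m$ points, so we may take $\delta=m/P$. Then $\lambda=\Theta(\nu)$. Condition (1) holds after increasing $p$ to a suitable $O(\log n)$. Moreover, $\log|\mathcal X|-\lambda\ge(m-1)\log P$. Both terms in $B$ are therefore $\Omega(\nu/\sqrt{\log n})$, and Theorem 1 gives statement 2.

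For statement 1, only the last position needs to compute anything. Let $c_j=x_jq^{j-1}\bmod P$. In the first layer, the last position gives score $\ln(1+c_j)$ to the $j$-th data position, score $\ln P$ to itself, and score $-n$ to the prefix. The value is 1 at the last position and 0 elsewhere. Up to an error of $ne^{-n}$ and rounding, the output is
$$\frac{P}{P+m+\sum_jc_j}.\tag{2}$$
Different values of the integer $\sum_jc_j$ give values of (2) that differ by at least $1/((m+1)^2P)$. Precision $O(\log n)$ thus determines this integer, and with it $F(x,q)$.

In the second layer, the last position gives score 0 to table position $(q,F(x,q))$ and score $-n$ to all others. The value indicates whether the token is 1. The decoder accepts if the output exceeds $1/2$. ∎

For $\nu=\lfloor\frac13\log n\rfloor$, the functions in this construction are computable in space $O(\log n)$, with scores taken to $O(\log n)$ bits. The softmax decoder is then uniform, while the lower bound holds against nonuniform decoders.

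**Corollary 1.** *Consider decoders of constant size and precision $O(\log n)$ over vocabularies of size at most $n$, in either number format. The languages recognized with average-hard attention form a proper subclass of those recognized with softmax attention.*

*Proof.* The inclusion is the known low-temperature argument (Yang et al., 2024; Svete et al., 2026). For each $n$ there are finitely many states. We can therefore scale the scores so that every nonmaximal softmax weight rounds to 0, while maximal weights equal 1. Definitions 1 and 2 then agree. The inclusion is proper by Theorem 2. ∎

The gap becomes larger when tokens and precision are larger.

**Corollary 2.** *There is a function of $n$ tokens of $O(n^2)$ bits each, with one such token as output, that a softmax decoder of size 1 computes at precision $O(n^2)$. Every average-hard decoder of precision $O(n^2)$ computing it has size $\Omega(n)$.*

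*Proof.* Use the code $F$ of Theorem 2 with $m=n-1$ and a prime $2^{n^2}\le P\le2^{n^2+1}$. The input is $xq$, with empty prefix, and the output is $F(x,q)$. The head computing (2) determines this output at precision $O(n^2)$.

For the lower bound, (1) holds with a suitable $p=O(n^2)$, and $B=\Omega(n)$. If $K\le B$, Lemma 2 gives $|E|>|\mathcal Q|$. But $q$ and the view determine $F(x,q)$, so $|E|\le|\mathcal Q|$. ∎

The softmax decoder of Theorem 2 performs modular arithmetic in its scoring function. To obtain a separation with dot products, we replace polynomials over a finite field by real polynomials. We need the following elementary estimate, whose proof follows that of the Schwartz–Zippel lemma.

**Lemma 3.** *Let $f$ be a nonzero integer polynomial in $D$ variables, of degree less than $g$ in each. Let $\theta$ be uniform on $\{1/R,2/R,\dots,1\}^D$, and let $1/R\le\eta\le1$. Then*
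$$\Pr\big[|f(\theta)|<\eta^{gD}\big]\le3Dg\eta .$$

*Proof.* We use induction on $D$. For $D=0$, a nonzero integer has absolute value at least 1.

For $D\ge1$, regard $f$ as a polynomial in $\theta_D$. Its leading coefficient has absolute value at least $\eta^{g(D-1)}$, except with probability $3(D-1)g\eta$. Fix the other variables so that this bound holds, and factor over $\mathbb C$. Then $|f(\theta)|\ge\eta^{gD}$ unless $\theta_D$ is within distance $\eta$ of a root. There are fewer than $g$ roots, and for each the probability of this is at most $2\eta+1/R\le3\eta$. ∎

Call a softmax decoder *plain* if it has the following form. Its initial hidden vectors have constant dimension and are sums of a token embedding and a positional embedding. The embeddings may depend on $n$, and their entries are bounded by a polynomial in $n$. Queries, keys and values are linear images of hidden vectors under matrices independent of $n$, and scores are dot products. Head outputs are added to the hidden vectors, and there are no feed-forward networks. The decoder accepts if a designated coordinate exceeds $1/2$.

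**Theorem 3.** *For every $\varepsilon>0$ there is a plain two-layer softmax decoder, with one head per layer, precision $O(\log n)$ and vocabulary size at most $n$, with the following property. Every average-hard decoder of precision $O(\log n)$ and size $K$ that recognizes the same language with $t$ extra tokens satisfies*
$$(t+1)K=\Omega\big((\log n)^{1/2-\varepsilon}\big).$$

*Proof.* Choose a constant $D\ge1$ with $\gamma:=D/(2D+1)\ge1/2-\varepsilon$. Put
$$r=\Big\lfloor\frac{\log n}{D+3}\Big\rfloor,\qquad R=2^r,\qquad g=\lceil r^{1/(2D+1)}\rceil,\qquad m=g^D=\Theta(r^\gamma).$$

**The code.** A data string has one token $x_e\in\{0,\dots,R-1\}$ for each $e\in\{0,\dots,g-1\}^D$. A query is a pair $q=(\theta,\beta)$ with $\theta\in\{1/R,\dots,1\}^D$ and $\beta\in\{0,1/2\}$. Write $\theta^e=\theta_1^{e_1}\cdots\theta_D^{e_D}$, and set
$$y(x,q)=\beta+R\,\frac{\sum_ex_e\theta^e}{\sum_e\theta^e}.$$
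Let $F(x,q)$ be the integer within distance $1/4$ of $y(x,q)$, if there is one. It lies in $\mathcal A=\{0,\dots,R^2-1\}$. For every $x$ and $\theta$, it is defined for at least one choice of $\beta$.

We take bits, data tokens and query tokens to be distinct symbols. The vocabulary has size $O(R^D)$ and the table has $2R^{D+2}$ entries. Both numbers are $o(n)$.

Suppose $x\ne x'$ and $F(x,q)=F(x',q)$. Then
$$\Big|\sum_e(x_e-x'_e)\theta^e\Big|\le\frac m{2R}<R^{-1/2}.$$
Lemma 3 with $\eta=R^{-1/(2gD)}$ gives collision rate $\delta=3Dg\eta$. Hence $\lambda=\Theta(r/g)=\Theta(r^{2\gamma})$, and (1) holds for a suitable $p=O(\log n)$. Since $\log|\mathcal X|=mr$, both terms in $B$ are $\Omega(r^\gamma)$.

By Theorem 1, it now suffices to build a plain decoder that solves $\mathrm{Lookup}(F)$. Any decoder recognizing the same language then solves it too.

**The decoder.** Number the queries by integers $\iota(q)\in[|\mathcal Q|]$. The embedding of a query token holds $\ln\theta_1,\dots,\ln\theta_D$, $\iota(q)$, the constant 1, and a coordinate $Y$ initialized to $\beta$. The keys below occupy separate coordinates of the positional embedding. The values occupy separate coordinates of the token embedding.

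In the first layer, the query vector at the last position is $(\ln\theta_1,\dots,\ln\theta_D,1)$. Data position $e$ has key $(e,0)$ and value $Rx_e$. Every other position has key $(0,\dots,0,-n)$ and value 0. Data position $e$ thus receives weight $\theta^e$, and the non-data positions together receive weight at most $n\exp(-n)$. We add the output to $Y$. With sufficient precision $O(\log n)$, we obtain $|Y-F(x,q)|\le1/3$ whenever $F(x,q)$ is defined.

The second layer is the usual quadratic lookup (see Barceló et al., 2024). Its query vector is $(\iota(q),Y,1)$. Table position $(q',a)$ has value $T[q',a]$ and key
$$n\cdot\big(2\iota(q'),\ 2a,\ -\iota(q')^2-a^2\big).$$
Its score is therefore
$$n\big(\iota(q)^2+Y^2\big)-n\big((\iota(q)-\iota(q'))^2+(Y-a)^2\big).$$
All other positions have key $(0,0,-n)$ and value 0. The score of table position $(q,F(x,q))$ exceeds every other score by at least $n/3$. The output is thus $T[q,F(x,q)]+o(1)$, also after rounding, and we write it to the designated coordinate. ∎

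We now show that the exponent $1/2$ is optimal. A direct simulation of a softmax head uses one hard head for each bit of the weights. We save a square root by summing over short blocks and distributing the bits of each block sum among the positions of the next block.

**Theorem 4.** *Let a fixed-point softmax decoder have constant size and precision $p$, where $\log n$ and $\log|\Sigma_n|$ are $O(p)$. Then there is an average-hard decoder with twice as many layers, precision $O(p)$ and size $O(\sqrt p)$ that gives the same answer on every input. It may use either number format.*

*Proof.* We simulate one layer by two. Inductively, each position $i$ knows its softmax state $z_i$ before that layer. This state can be written as $O(1)$ integers of $O(p)$ bits. Let $b=\lceil\sqrt p\rceil$, and divide the positions into consecutive blocks of length $b$, numbered from 1.

In the first layer, one head averages over the last $\min(i,2b)$ positions. Its value vector has $2b$ slots. Position $j$ writes $z_j$ in slot $j\bmod2b$ and zeros elsewhere. With a sufficiently large precision $O(p)$, position $i$ recovers all states in its window. In particular, it knows the states of the preceding block, and those of its own block up to $i$. This head has dimension $O(b)$.

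For each softmax head, we add a hard head that orders the positions by their softmax score, breaks ties by position, and retrieves the state of the winner. Position $i$ can then compute its maximal score. These heads have total dimension $O(1)$.

It remains to compute the numerator and denominator in Definition 2 exactly. Multiply them by $2^p$ and separate positive from negative terms. This leaves $O(1)$ sums
$$\sum_{j\le i}f(i,j),\qquad f(i,j)\in\{0,\dots,2^{2p}-1\},$$
where $f(i,j)$ is determined by $z_j$ and the information now held at position $i$.

Fix one such sum, and let $i$ lie in block $c$. Position $i$ can compute the terms from blocks $c-1$ and $c$ by itself. For $1\le c'\le c-2$, let $N_{i,c'}$ be the sum of the terms from block $c'$. It is less than $b2^{2p}\le2^{3b^2}$. It is a function of the information held at $i$ and at any one position of block $c'+1$.

The second layer has one head for each $s\in\{0,\dots,3b-1\}$. Let $j$ be the position with offset $o\in\{0,\dots,b-1\}$ in block $c'+1$, where $1\le c'\le c-2$. Head $s$ gives $j$ the score 1 if bit $3bo+s$ of $N_{i,c'}$ is 1. It also gives score 1 to position 1. All other scores are 0. Position 1 has value $(0,1)$, and every other position with offset $o$ has value $(2^{3bo},0)$.

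The second output coordinate is the rounded reciprocal of the number of selected positions, as in the counting construction of Weiss et al. (2021). At precision $O(p)$ it determines that number. The first coordinate then determines the integer sum $U_s$ of the selected powers of two. By binary expansion,
$$\sum_{s=0}^{3b-1}2^sU_s=\sum_{c'=1}^{c-2}N_{i,c'}.$$

Position $i$ now knows all the required sums, so it knows its next softmax state exactly. The two layers have size $O(b)$. There are constantly many softmax layers, and the theorem follows. ∎

## 4 Conclusions and Future Directions

For log-precision decoders over growing vocabularies, average-hard attention is strictly weaker than softmax attention. In fixed-point arithmetic with vocabulary size at most $n$, replacing a constant-size softmax decoder requires size $\Theta(\sqrt{\log n})$ in the worst case.

Strobl (2023) points out that differing definitions make transformer models hard to compare. The separation in Theorem 3 is insensitive to many of these choices. Its softmax decoder needs only dot products, linear maps and polynomially bounded embeddings. Its lower bound allows arbitrary scoring and position-wise functions, and any rounding of the head outputs with polynomially many intervals.

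Two parts of the original question are not settled here. The first is the case of unmasked transformers. Without a mask, the data positions can read the query, and the count in Lemma 2 fails. The second is the case of a fixed vocabulary. A query must then occupy many positions, each with its own heads. Our bound becomes constant at vocabulary size $2^{O(\sqrt{\log n})}$, and it would be interesting to know whether average-hard attention with arbitrary scoring functions is still weaker below that size.

## References

Pablo Barceló, Alexander Kozachinskiy, Anthony W. Lin, and Vladimir Podolskii. 2024. Logical languages accepted by transformer encoders with hard attention. In *ICLR*.

Lijie Chen, Binghui Peng, and Hongxun Wu. 2025. Theoretical limitations of multi-layer transformer. In *FOCS*. arXiv:2412.02975.

David Chiang. 2025. Transformers in uniform $\mathsf{TC}^0$. *Transactions on Machine Learning Research*.

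Rosario Gennaro and Luca Trevisan. 2000. Lower bounds on the efficiency of generic cryptographic constructions. In *FOCS*.

Kasper Green Larsen. 2012. Higher cell probe lower bounds for evaluating polynomials. In *FOCS*.

Jiaoda Li and Ryan Cotterell. 2025. Characterizing the expressivity of fixed-precision transformer language models. arXiv:2505.23623.

William Merrill and Ashish Sabharwal. 2023. The parallelism tradeoff: Limitations of log-precision transformers. *TACL*, 11.

William Merrill, Ashish Sabharwal, and Noah A. Smith. 2022. Saturated transformers are constant-depth threshold circuits. *TACL*, 10.

Peter Bro Miltersen. 1995. On the cell probe complexity of polynomial evaluation. *Theoretical Computer Science*, 143.

Rina Panigrahy, Kunal Talwar, and Udi Wieder. 2010. Lower bounds on near neighbor search via metric expansion. In *FOCS*.

Clayton Sanford, Daniel Hsu, and Matus Telgarsky. 2023. Representational strengths and limitations of transformers. In *NeurIPS*.

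Lena Strobl. 2023. Average-hard attention transformers are constant-depth uniform threshold circuits. arXiv:2308.03212.

Anej Svete, William Merrill, Ryan Cotterell, and Ashish Sabharwal. 2026. Revisiting padded transformer expressivity: Which architectural choices matter and which don't. In *ICML*. arXiv:2605.30523.

Gail Weiss, Yoav Goldberg, and Eran Yahav. 2021. Thinking like transformers. In *ICML*.

Andy Yang and David Chiang. 2024. Counting like transformers: Compiling temporal counting logic into softmax transformers. arXiv:2404.04393.

Andy Yang, Lena Strobl, David Chiang, and Dana Angluin. 2024. Simulating hard attention using soft attention. arXiv:2412.09925.
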